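# The Price of Dropped Streams: Nearly Tight Regret Bounds for Scheduling with Staged Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Staged multi-armed bandits (S-MAB) model a scheduler that shares $C$ cores among $N$ data streams over $l$ stages and competes with a myopic benchmark. Streams that miss a deadline are dropped, and the latest feedback fixes the ranking of the joint actions but not their rewards. Kanoun, Tekin, Atienza and van der Schaar state a logarithmic regret bound for their algorithm FAL. It is linear in the number of joint actions, which is $\Theta(N^C)$ for fixed numbers of cores and tasks. We show that FAL can have linear regret when the latest feedback does not identify the surviving streams, and we determine what can be achieved instead. Suppose there are $N\ge2$ streams, $X\ge3$ feedback values, a known gap $\Delta\le1/(40C)$ along the benchmark's histories, $l\ge4N+4\log_2(1/\Delta)$ stages, and a sufficiently large number $n$ of rounds. For fixed numbers of cores and tasks, the minimax regret is $\Theta(lXN^{2C}\Delta^{-2}\log n)$ for arbitrary rewards, and $\Theta(lXN^{C+1}\Delta^{-2}\log n)$ for rewards that are additive over streams. When $C=N$, even additive rewards force a factor $2^N$, which is tight up to polynomial factors.

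**Index Terms**—Scheduling, Staged multi-armed bandits, Regret lower bounds, Sleeping bandits, Multiple streams processing.

## 1 Introduction

A stream mining application passes each input stream through a chain of processing stages. At every stage, a scheduler decides which streams to serve, with which task, and on how many cores. Kanoun *et al.* [1] introduced the S-MAB problem to learn these decisions online. Their Theorem 1 bounds the regret of Feedback Adaptive Learning (FAL) by
$$O\big(l\,F_{\max}A\,X\,\Delta^{-2}\log n\big),\tag{1}$$
where $A$, $F_{\max}$ and $X$ count joint actions, joint feedbacks and states.

Two improvements look natural. The state in [1] is the latest feedback, so the factor $F_{\max}$ seems redundant. Also, the reward in the application of [1] is a sum over streams, so one would expect to replace $A$ by a polynomial in the numbers of streams, tasks and cores.

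Neither improvement is possible under the assumptions of [1]. The obstacle is that dropped streams change the available actions, while only the *ranking* of actions is shared between histories. Rewards observed with different sets of surviving streams are therefore not comparable. Our contributions are listed below. The lower bounds need enough stages and rounds, a small gap and at least three feedback values, as specified in Section 6.

- We give a two-stream instance that meets the assumptions of [1, Theorem 1] and on which FAL has linear regret.
- We give an algorithm with logarithmic regret. For arbitrary rewards, its coefficient of $\log n$ is optimal within a factor $O(\min(N,C))$. If $N\ge4C^2$, the optimal coefficient is $lXm^C\binom N{2C}/\Delta^2$ up to absolute constants, where $m$ is the number of tasks.
- For additive rewards, the optimal coefficient is $lX\Delta^{-2}\sum_{u\le C+1}\binom Nu$ up to factors polynomial in $m$ and $C$.
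- For $C=N$, an exponential lower bound persists when streams are dropped independently, and when the gap is required at every history.

Section 2 discusses earlier work. Sections 3 and 4 define the problem and give the example for FAL. Section 5 presents the algorithm, Section 6 the lower bounds, and Section 7 concludes. The proofs are in the supplemental material that follows the references.

## 2 Motivation

### 2.1 Related Work

One line of work learns a greedy benchmark. The successor [2] of [1] makes the mean rewards themselves functions of the state, which removes the difficulty studied here. Lin, Li and Chen [3] prove logarithmic upper and lower bounds for online greedy learning. We borrow their device of hiding a prize at the end of a greedy path.

A second line concerns changing availability. With fixed means, sleeping bandits have regret linear in the number of arms [4]. For sleeping dueling bandits, Saha and Gaillard [5] prove a quadratic lower bound by presenting the arms two at a time. This is the closest precedent for our result on arbitrary rewards. Their construction is not available here, since offering two joint actions also offers every other allocation on the same streams. Their algorithms use a fixed preference matrix, whereas our reward differences vary with the history.

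A third line exploits product structure. Fixed additive rewards give polynomial regret [6]. So do adversarial additive losses when availability is independent of them [7]. Factored bandits [8] use a ranking assumption, but every action is always available. The hardness result of [9] for sleeping combinatorial problems is computational. Our lower bounds are statistical, and they hold although one ranking is correct in every round.

### 2.2 Limits of General Complexity Measures

Foster *et al.* [10] relate logarithmic regret in contextual bandits to the star number of Hanneke and Yang [11]. Our lower bounds also use stars, that is, many alternatives that each differ from one base instance in a separate place. The general theory does not say how large a star a core budget permits, or whether large stars exist for additive rewards. Its upper bounds also carry further factors, including the number of actions. The main work below is to construct large stars and to match them algorithmically.

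## 3 System Model

There are $N$ streams, $C$ cores and $m$ tasks. Write $[N]=\{1,\dots,N\}$. A *joint action* $a=(a_1,\dots,a_N)$ gives each stream either the null option or an option $(t,c)\in[m]\times[C]$, meaning task $t$ on $c$ cores. At most $C$ cores are used in total.

Let $\mathcal A$ be the set of joint actions, and let $S(a)$ be the set of streams that $a$ serves. Exactly $\binom Csm^s$ actions serve a given set of $s$ streams, so
$$A:=|\mathcal A|=\sum_s\binom Ns\binom Csm^s .$$
We write $0$ for the all-null action and $e_k$ for the action that serves only stream $k$, with option $(1,1)$. The action $a|_U$ agrees with $a$ on $U$ and is null elsewhere.

All streams are alive at the start of a round. A served stream may miss its deadline, and is then dropped for the rest of the round. If $B$ is the set of survivors, the available actions are $\mathcal A(B)=\{a:S(a)\subseteq B\}$.

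## 4 The Staged Learning Problem

### 4.1 Problem formulation

Each of $n$ rounds has $l$ stages. Feedbacks take $X$ values, and each round starts with a fresh feedback $f_0$ from a fixed distribution. The *history* $h$ at stage $i$ lists the feedbacks $f_0,\dots,f_{i-1}$ and the actions taken so far in the round. As in [1], the survivor set $B(h)$ is a known function of the history. We call $(i,f_{i-1})$ the *cell* of $h$.

The learner plays some $a\in\mathcal A(B(h))$ and observes a feedback $f_i$ and a reward $Y_i\in[0,1]$. Given the past, the law of $f_i$ depends only on the cell and $a$, and $Y_i$ has mean $y(h,a)$. The payoff of the round is $Y_l$.

An instance is *additive* if, at every history, $y(h,a)=\sum_ku_k(h,a_k)$ on the available actions, for some functions $u_k$.

### 4.2 Myopic benchmark

The Best First (BF) benchmark always plays the available action that maximizes $y(h,\cdot)$. The regret $R(n)$ is the expected total payoff of BF minus that of the learner.

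**Assumption 1.** Every cell has a strict ranking $\succ$ of $\mathcal A$. At each history $h$ in the cell, available actions $a\succ b$ satisfy $y(h,a)>y(h,b)$.

This restates Assumptions 1 and 2 of [1]. Those assumptions also rank unavailable actions. All our examples have means in $(0,1)$, so unavailable actions can be given nominal means in the required order.

**Assumption 2.** At every history that BF reaches with positive probability, the best available action leads all others by at least a known $\Delta\in(0,1]$.

The main text of [1] describes its gap only informally. Theorem 5 covers the stronger reading in which the lead holds at all histories.

Let $R^*(n)$ be the infimum over learners of the worst-case regret under these assumptions. Let $R^*_{\rm add}(n)$ be the same quantity for additive instances.

### 4.3 Pooled estimates can fail

FAL keeps a counter and a sample mean for each cell and action. In round $\rho$, it explores at the first stage where some available action has a counter below $D\log(\rho/\delta)$. It samples such an action at random and updates only that entry. At earlier stages, it plays the available action with the largest sample mean.

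**Theorem 1.** *There is an additive instance with $N=l=X=2$, $C=m=1$ and $\Delta=1/10$ that satisfies Assumptions 1 and 2 and has the following property. For every fixed $D>0$ and every $\delta\le1$ with $1/\delta=O(\sqrt n)$, FAL has $R(n)\ge(1/100-o(1))n$.*

These parameters include those prescribed in [1], so Theorem 1 of [1] does not hold as stated. The example is a case of Simpson's paradox. It relies on one cell containing histories with different survivor sets, which the stated assumptions of [1] allow.

## 5 Nominate and Certify (NAC): A learning algorithm for dropped streams

NAC estimates reward differences, because their signs agree across the histories of a cell. A difference can be nearly zero at histories where neither action is best. NAC therefore uses Exp4 [12] to nominate a likely best action, and tests only the comparisons needed to certify it. Separating search from verification is an idea also used by Karnin [13].

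A *claim* is a pair $(M,a')$ with $a'\in M\subseteq\mathcal A$. Its *rivals* are the other members of $M$. It is *true* in a cell if $a'$ outranks every rival there. A *claim system* assigns to each $B$ and $a\in\mathcal A(B)$ a list of claims with $M\subseteq\mathcal A(B)$. We require the following at every history $h$.

- **(C1)** If all claims of $a$ are true, then $a$ is the best available action.
- **(C2)** If $a$ leads by $\Delta$, then $y(h,a')-y(h,b)\ge\Delta$ for each of its claims $(M,a')$ and each rival $b$.
- **(C3)** A claim can be *probed* by playing one random action in $M$. This gives an unbiased estimate in $[-\omega,\omega]$ of $y(h,a')-y(h,b)$ for every rival $b$, where $\omega\ge2$.
- **(C4)** Over all histories of one cell, the best actions make at most $Q$ distinct claims.

The relevant counts are
$$G_u=\binom Nu\sum_s\binom{\min(u,C)}{u-s}\binom Csm^s,\qquad K=\sum_{u=1}^{\min(N,2C)}G_u,\qquad V=\sum_{u=0}^{C+1}\binom Nu .$$

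**Lemma 1.** *Under Assumption 1, there is a claim system with $\omega=2$ and $Q=K$. For additive instances, there is one with $\omega=3mC^3$ and $Q=(C+1)V$.*

Let $\Gamma$ be the number of claim–rival pairs in the system, and put $\Lambda=\ln(2lX\Gamma n^2)$. In each cell, NAC records for each claim its number of probes $T$ and the sum $Z_b$ of the estimates for each rival $b$. The claim is *certified* if $Z_b>\omega\sqrt{2T\Lambda}$ for all rivals. Each cell also keeps a weight, initially 1, for each ranking of $\mathcal A$.

**Algorithm 1** NAC (one round)

```
1: for i = 1, ..., l do
2:   Let B be the survivor set. Use the records of the current cell.
3:   if some a in A(B) has all its claims certified then play a
4:   else (explore)
5:     Draw a ranking with probability proportional to its weight.
6:     Nominate its top action a in A(B). Let p(a) be the
       probability of nominating a.
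7:     Toss an independent fair coin.
8:     Heads: play a and observe Y. Multiply the weight of every ranking
       whose top action in A(B) is a by exp(-(Δ/A)(1-Y)/p(a)).
9:     Tails: probe an uncertified claim of a and update its records.
10:    Play 0 in the remaining stages and end the round.
```

**Theorem 2.** *Under Assumptions 1 and 2, NAC with any claim system satisfies*
$$R(n)\le1+\frac{lX}{\Delta^2}\big(72\,\omega^2Q\Lambda+8A^2\ln A\big).$$

Suppose the instance is additive and the cell determines $B$, for example because no stream is ever dropped. Then each action $a$ needs only the claim $(\mathcal A(B),a)$. The additive probe in the proof of Lemma 1 gives $Q=1$ and $\omega=C(1+NmC)$, so the coefficient of $\ln n$ is polynomial in all parameters. The exponential lower bounds below are thus caused by dropped streams.

## 6 Limits for Every Scheduler

In this section, $c_1,c_2>0$ are absolute constants, $n$ is sufficiently large given the other parameters, and
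$$X\ge3,\qquad l\ge4N+4\log_2(1/\Delta).\tag{2}$$

### 6.1 Arbitrary rewards

**Theorem 3.** *Assume (2) and $\Delta\le1/20$. Then*
$$c_1\frac K{\min(N,2C)}\ \le\ \frac{R^*(n)}{lX\Delta^{-2}\ln n}\ \le\ c_2K .$$
*If $N\ge4C^2$, the middle ratio lies between $c_1m^C\binom N{2C}$ and $c_2m^C\binom N{2C}$.*

For fixed $m$ and $C$, the optimal regret is thus quadratic in $A$. If $F_{\max}$ counts the joint feedbacks that can occur, no learner attains (1) in general, as $X=3$ shows. If it instead counts all formal tuples of per-stream feedbacks, and so is at least $2^N$, then NAC attains (1) for large $n$, because $K\le2^NA$. In either reading, $F_{\max}A$ can be replaced by $K$ but not by $A$.

### 6.2 Additive rewards

**Theorem 4.** *Assume (2), $N\ge2$ and $\Delta\le1/(40C)$. Then*
$$c_1\frac V{C^3}\ \le\ \frac{R^*_{\rm add}(n)}{lX\Delta^{-2}\ln n}\ \le\ c_2\,m^2C^7V .$$

For fixed $m$ and $C$, we have $V=\Theta(N^{C+1})$, which still exceeds $A$ by a factor of order $N$. For $C\ge N-1$, we have $V=2^N$.

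### 6.3 More benign environments

**Theorem 5.** *Assume (2).*

*(a) Let $N\ge2$ and $\Delta\le1/(40CN)$. Consider only additive instances in which streams are dropped independently of one another under BF. The minimax regret over these is at least*
$$\frac{c_1}{NC^3}\sum_{u\le C}\binom Nu\cdot\frac{lX\ln n}{\Delta^2}.$$

*(b) Suppose the lead $\Delta$ is required at every history. The lower bounds of Theorems 3 and 4 and of part (a) remain valid, under their respective conditions, with $l/\Delta^2$ replaced by $1/\Delta$.*

## 7 Conclusion

We have determined, up to the factors in Theorems 3 and 4, how far the regret guarantee of [1] can be improved. For fixed numbers of cores and tasks, and under the conditions of Section 6, the exponent of $N$ is $2C$ for arbitrary rewards and $C+1$ for additive rewards. Both exceed the exponent $C$ of the action space.

The matching bounds concern the coefficient of $\log n$ when the learner observes one scalar reward per stage. We have not optimized the $n$-independent term in Theorem 2, and NAC as written is not computationally efficient.

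## References

[1] K. Kanoun, C. Tekin, D. Atienza, M. van der Schaar, "Big-Data streaming applications scheduling based on staged multi-armed bandits," in *IEEE Trans. Computers*, 2016.

[2] C. Tekin, M. van der Schaar, "Episodic multi-armed bandits," arXiv:1508.00641.

[3] T. Lin, J. Li, W. Chen, "Stochastic online greedy learning with semi-bandit feedbacks," in Proc. *NIPS*, 2015.

[4] R. Kleinberg, *et al.*, "Regret bounds for sleeping experts and bandits," in *Machine Learning*, vol. 80, 2010.

[5] A. Saha, P. Gaillard, "Dueling bandits with adversarial sleeping," arXiv:2107.02274.

[6] Y. Gai, *et al.*, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations," in *IEEE/ACM Trans. Networking*, vol. 20, no. 5, 2012.

[7] G. Neu, M. Valko, "Online combinatorial optimization with stochastic decision sets and adversarial losses," in Proc. *NIPS*, 2014.

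[8] J. Zimmert, Y. Seldin, "Factored bandits," in Proc. *NeurIPS*, 2018.

[9] S. Kale, C. Lee, D. Pál, "Hardness of online sleeping combinatorial optimization problems," arXiv:1509.03600.

[10] D. J. Foster, *et al.*, "Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective," arXiv:2010.03104.

[11] S. Hanneke, L. Yang, "Minimax analysis of active learning," in *JMLR*, vol. 16, 2015.

[12] P. Auer, *et al.*, "The nonstochastic multiarmed bandit problem," in *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[13] Z. Karnin, "Verification based solution for structured MAB problems," in Proc. *NIPS*, 2016.

[14] P. Diaconis, R. Graham, B. Sturmfels, "Primitive partition identities," in *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1996.

[15] T. Lattimore, C. Szepesvári, *Bandit Algorithms*, Cambridge Univ. Press, 2020.

## Supplemental Material

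### A. Proof of Theorem 1

The actions are $0,e_1,e_2$. The initial feedback is *overloaded* with probability $0.9$ and *normal* otherwise. Later feedbacks are constant. Stream 2 is dropped exactly when it is served at stage 1 of an overloaded round. The rewards are noiseless:

| History | $0$ | $e_1$ | $e_2$ |
|---|---|---|---|
| Stage 1 | 0.1 | 0.2 | 0.3 |
| Stage 2, both streams alive | 0.7 | 0.9 | 0.8 |
| Stage 2, stream 2 dropped | 0.1 | 0.3 | unavailable |

Both assumptions hold. BF plays $e_2$ and then $e_1$.

Let epoch $k$ consist of the rounds with $\lceil D\log(\rho/\delta)\rceil=k$. No counter exceeds the current epoch number, which is at most $k_{\max}=1.5D\log n+O(1)$. Hence FAL explores in $O(\log n)$ rounds.

If epoch $k$ contains at least $6k$ rounds of each type, all nine counters equal $k$ at its end. Suppose epoch $k+1$ then starts with five overloaded rounds. The first three explore stage 1. The next two play $e_2$, lose stream 2, and explore $0$ and $e_1$ at stage 2. So this epoch's stage-2 sample of $e_1$ equals $0.3$.

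There are $0.8D\log n-O(1)$ epochs inside $[n^{0.1},n^{0.9}]$, each of length $\Omega(n^{0.1})$. With probability $1-o(1)$, each contains at least $6k_{\max}$ rounds of both types. Since $0.9^5>0.59$, with probability $1-o(1)$ at least half of them also start with five overloaded rounds.

Work on this event. From round $n^{0.9}$ on, at least a quarter of the stage-2 samples of $e_1$ equal $0.3$, because $0.4/1.5>1/4$. The sample mean of $e_1$ is then at most $0.75$. That of $e_2$ is $0.8$, and that of $0$ is at most $0.7$. Each later non-exploring round therefore loses $0.1$ if it is normal, and gains nothing over BF if it is overloaded. All other rounds, and the complementary event, contribute $o(n)$ in absolute value. ∎

### B. Proofs for Section 5

**Proof of Lemma 1.** *Arbitrary rewards.* The claims of $a$ are $(\{a,b\},a)$ for $b\in\mathcal A(B)\setminus\{a\}$. A probe plays $a$ or $b$ with equal probability and returns $2Y$ or $-2Y$, respectively. Properties (C1)–(C3) are immediate.

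For (C4), let a best action $a$ make a claim against $b$. Put $U=S(a)\cup S(b)$ and $u=|U|$, so $1\le u\le\min(N,2C)$. Since $\mathcal A(U)\subseteq\mathcal A(B)$, the action $a$ is the top of $\mathcal A(U)$ and is determined by $U$. If $b$ serves $s$ streams, then $U\setminus S(b)$ is a subset of $S(a)$ of size $u-s$. Hence at most $G_u$ such claims have $|U|=u$.

*Additive rewards.* For each $U\subseteq B$ with $|U|\le C+1$, the action $a$ claims that $a|_U$ is best in
$$M=\{b\in\mathcal A(U): b\text{ uses at most }c\text{ cores}\},$$
where $c$ is $C$ minus the number of cores that $a$ uses outside $U$. Replacing $a|_U$ by $b\in M$ inside $a$ gives an available action, and changes the mean by $y(h,b)-y(h,a|_U)$. This proves (C2), and shows that the claims of a best action are true. A true claim is determined by $(U,c)$, which proves (C4).

For (C3), let $\mathcal P$ consist of the members of $M$ that serve at most one stream. Then $|\mathcal P|\le1+|U|mC\le3mC^2$. Additivity gives
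$$y(h,b)=(1-|S(b)|)\,y(h,0)+\sum_{k\in S(b)}y(h,b|_{\{k\}}).$$
Each required difference is thus $\sum_{p\in\mathcal P}\alpha_p\,y(h,p)$ with known coefficients $|\alpha_p|\le C$. Play a uniform $p\in\mathcal P$ and return $|\mathcal P|\alpha_pY$.

For (C1), we use a pigeonhole argument of the kind familiar from primitive partition identities [14]. Suppose $a$ is not best. Choose a better available action $b$ for which $U=\{k:a_k\ne b_k\}$ is smallest. For $k\in U$, let $d_k$ be the number of cores in $b_k$ minus the number in $a_k$.

No nonempty proper subset $U'$ of $U$ has $\sum_{k\in U'}d_k=0$. Otherwise, switching from $a$ to $b$ only on $U'$, or only on $U\setminus U'$, would both be feasible. Their gains add up to the gain of $b$, so one is positive, contradicting minimality.

Suppose $|U|\ge C+2$. Then no $d_k$ is zero. List the positive $d_k$ in any order and form their partial sums. Do the same for the absolute values of the negative $d_k$. These are two subsets of $[C]$ whose sizes add up to $|U|$, so they share at least two values. The smaller shared value gives a nonempty proper zero-sum subset, a contradiction. Hence $|U|\le C+1$, and $b|_U$ refutes the claim of $a$ for $U$. ∎

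**Proof of Theorem 2.** Apply the Azuma–Hoeffding inequality to each cell, claim, rival and $T\le n$. With probability at least $1-1/n$, every sum $Z_b$ stays within $\omega\sqrt{2T\Lambda}$ of the sum of its conditional means. Call a round *clean* if no violation has occurred before it starts.

In a clean round, a certified claim has a positive sum of means against each rival. It is therefore true, by Assumption 1. By (C1), NAC follows BF until it explores, so Assumption 2 applies where it explores. Coupling NAC with BF shows that $R(n)$ is at most 1 plus the expected number of explorations in clean rounds.

Fix a cell and count only clean rounds. Let $E$ be the expected number of explorations in the cell. Let $H^-$ count heads with a nominee that is not best. Let $P$ count tails, and $P^+$ tails with the best nominee. Since the coin is independent,
$$\mathbb E[P]=E/2,\qquad \mathbb E[P^+]=E/2-\mathbb E[H^-].$$

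*Nomination.* Put $\eta=\Delta/A$. At update $t$, let $q_t$ be the normalized weights. Let $\hat\ell_t(\succ)$ equal $(1-Y)/p(a)$ if $\succ$ recommends the nominee $a$, and zero otherwise. For the true ranking $\succ^*$, the exponential weights inequality for nonnegative losses gives
$$\sum_t\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(\succ^*)\big)\le\frac{\ln A!}\eta+\frac\eta2\sum_t\langle q_t,\hat\ell_t^{\,2}\rangle .$$
Each summand on the left has conditional mean at least $\Delta$ times the probability that the nominee is not best. Each $\langle q_t,\hat\ell_t^{\,2}\rangle$ has conditional mean at most $A$. The expected number of updates is $E/2$. Thus $\mathbb E[H^-]\le A^2\ln A/\Delta^2+E/4$, and
$$\mathbb E[P^+]\ge E/4-A^2\ln A/\Delta^2.\tag{3}$$

*Certification.* Consider a claim probed $T$ times, of which $T^+\ge1$ were for a best nominee. By (C2) it is true, so all its estimates have positive means. Those from the $T^+$ probes have means at least $\Delta$. Before its last probe it was uncertified, so for some rival the sum of means was at most $2\omega\sqrt{2T\Lambda}$. Hence $T^+\le1+2\omega\sqrt{2T\Lambda}/\Delta$.

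Sum over the at most $Q$ such claims. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E[P^+]\le Q+\frac{2\omega}\Delta\sqrt{QE\Lambda}\le Q+\frac E8+\frac{8\omega^2Q\Lambda}{\Delta^2}.$$
With (3), this yields $E\le(72\omega^2Q\Lambda+8A^2\ln A)/\Delta^2$. There are $lX$ cells. ∎

### C. From stars to regret

Let $\mathcal B$ be a nonempty family of subsets of $[N]$. A *table* assigns a value $v(B,a)\in[1/8,7/8]$ to each $B\in\mathcal B$ and $a\in\mathcal A(B)$. We require that one strict ranking of $\mathcal A$ agrees with every row $v(B,\cdot)$, and that the best action of each row leads by at least $\Delta$.

A *star of size $J$* consists of a table $v^0$ with best actions $w_B$, together with tables $v^j$, actions $b_j$ and nonempty families $\mathcal B_j\subseteq\mathcal B$ for $j\in[J]$, such that:

- **(S1)** $v^j(B,w_B)=1/2$ for all $B$ and all $j\ge0$.
- **(S2)** The best action of $v^j(B,\cdot)$ is $b_j$ if $B\in\mathcal B_j$, and $w_B$ otherwise. No $b_j$ equals any $w_B$. The sets in $\mathcal B_j$ share a stream $k_j$.
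- **(S3)** $\sum_{j\ge1}(v^j(B,a)-v^0(B,a))^2\le6\Delta^2$ for all $B$ and $a$.

The star is *additive* if all rows are additive. For $B\in\mathcal B_j$ we have $v^j(B,b_j)-v^0(B,b_j)\ge2\Delta$. So, by (S3), each pair $(B,a)$ has at most one $j$ with $B\in\mathcal B_j$ and $a=b_j$.

Put $\gamma=1$ for arbitrary rewards and $\gamma=2C$ for additive rewards. For each $g\in\mathcal A$, fix an injective function $\psi_g$ on $\mathcal A$ with
$$\psi_g(g)=0,\qquad-2\gamma\Delta\le\psi_g(a)\le-\Delta\quad(a\ne g).$$
In the additive case, take $\psi_g(a)=-\sum_{k:a_k\ne g_k}\lambda_{k,a_k}$ with rationally independent $\lambda_{k,a_k}\in[\Delta,2\Delta]$. This is additive, and the sum has at most $2C$ terms.

**Lemma 2.** *Assume (2) and $\Delta\le1/(20\gamma)$. A star of size $J$ implies*
$$\liminf_{n\to\infty}\frac{R^*(n)}{\ln n}\ge\frac{lXJ}{6400\gamma^2\Delta^2}.$$
*For an additive star, this holds for $R^*_{\rm add}$ with $\gamma=2C$. If the lead is required at every history, the bound holds with right side $XJ/(120\Delta)$. If $\mathcal B=\{B:N\in B\}$, the instances used have independent drops under BF.*

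**Proof.** *Step 1: feedbacks and drops.* The feedback values are $1,\dots,X-1$ and $\bot$. In each round, draw independent uniform $\xi_0,\dots,\xi_l\in[X-1]$. At a stage $k\le N$, call every action except $e_k$ a *trap*. At later stages, the traps are $b_1,\dots,b_J$. Put $f_0=\xi_0$. For $i\ge1$, put $f_i=\bot$ if $f_{i-1}=\bot$ or a trap is played, and $f_i=\xi_i$ otherwise.

Stream $k$ can be dropped only at stage $k$, and only if $f_k\ne\bot$. If both keeping and dropping it are compatible with ending in $\mathcal B$, it is dropped when $\xi_k$ is odd. Otherwise the only compatible choice is made.

Playing $e_1,\dots,e_N$ thus produces a survivor set $B^\xi\in\mathcal B$, and each member of $\mathcal B$ has probability at least $3^{-N}$. For $\mathcal B=\{B:N\in B\}$, the drops are independent.

*Step 2: the base instance.* Call a history *regular* if its actions form an initial segment of $e_1,\dots,e_N,w_B,w_B,\dots$, where $B=B^\xi$. A regular history never contains $\bot$. Fix $0<\epsilon\le1/20$ with $l^2XJ\epsilon^2\le\Delta^2$. Rewards are conditionally independent Bernoulli variables with the following means.

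| History | $y(h,\cdot)$ |
|---|---|
| Regular, stage $k\le N$ | $1/2+\psi_{e_k}$ |
| Regular, later stage | $v^0(B,\cdot)$ |
| Not regular, latest feedback not $\bot$ | $1/4+\epsilon v^0(B,\cdot)$ |
| Latest feedback $\bot$ | $1/4+\epsilon\psi_0$ |

In the third row, the first $N$ actions were $e_1,\dots,e_N$, so $B\in\mathcal B$. Both assumptions hold. BF stays regular and earns $1/2$, and no final mean exceeds $1/2$. Call a round *bad* if its history at stage $l$ is not regular. A bad round loses at least $1/5$.

*Step 3: the alternatives.* An alternative is indexed by a stage $N+2\le i\le l/2$, a feedback $x\in[X-1]$, an index $j\in[J]$, and a *key* $(z_{i+1},\dots,z_l)$ with entries in $\{0,e_{k_j}\}$. By (2), there are at least $lXJ/8$ triples $(i,x,j)$, and $2^{-(l-i-1)}\le\Delta^2$.

A round is an *opportunity* if $B^\xi\in\mathcal B_j$ and $\xi_{i-1}=x$. It is a *trial* if, in addition, its history at stage $i$ is regular and $b_j$ is played there. A history at stage $s>i$ is *keyed* if it belongs to a trial and $z_t$ was played at every stage $t$ with $i<t<s$. The alternative makes three changes to the base instance.

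1. Throughout the cell $(i,x)$, it replaces $v^0$ by $v^j$.
2. In each cell $(s,\bot)$ with $s>i$, it replaces $\psi_0$ by $\psi_{z_s}$.
3. At keyed histories, it instead uses the means $1/4+\psi_{z_s}$ for $s<l$, and $3/4+\psi_{z_l}$ for $s=l$.

Each cell still has one ranking. At an opportunity, BF makes a trial, follows the key and earns $3/4$. In other rounds it stays regular and earns $1/2$. Its action always leads by $\Delta$. The learner's final mean is at most $3/4$ in a trial and at most $1/2$ otherwise. All means lie in $[1/8,7/8]$, and all instances are additive in the additive case.

*Step 4: some alternative is hard to detect.* Fix a learner, and let $R$ be its largest regret over this finite family of instances.

Fix the trajectory of one round. For each alternative, add up the squared changes in the means of the actions played. Average over keys and sum over $(i,x,j)$. If the round is not bad, the result is zero by (S1). If it is bad, there are three contributions.

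- The first action that breaks regularity contributes at most $6\Delta^2$, by (S3).
- The round is a trial for at most one triple. For that triple, the history at stage $s$ is keyed for at most a fraction $2^{-(s-i-1)}$ of keys. Keyed histories therefore contribute at most $2(2\gamma\Delta)^2+2^{-(l-i-1)}\le9\gamma^2\Delta^2$.
- Every other change is at most $\epsilon$ in absolute value. Together these contribute at most $l^2XJ\epsilon^2\le\Delta^2$.

The total is at most $16\gamma^2\Delta^2$. In the base instance, the expected number of bad rounds is at most $5R$. For $\mu,\nu\in[1/8,7/8]$, the Bernoulli divergence is at most $(\mu-\nu)^2/(\nu(1-\nu))\le10(\mu-\nu)^2$.

Let $\mathbb P_0$ be the law of all observations in the base instance. By the chain rule and averaging, some alternative has a law $\mathbb P_1$ with
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac{6400\gamma^2\Delta^2R}{lXJ}.\tag{4}$$

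*Step 5: it must be detected.* For this alternative, let $T_{\rm tr}$ count trials and $T_{\rm op}\ge T_{\rm tr}$ count opportunities. The latter is binomial with success probability $p\ge3^{-N}/X$. Steps 2 and 3 give
$$\Delta\,\mathbb E_0[T_{\rm tr}]\le R,\qquad\Delta\,\mathbb E_1[T_{\rm op}-T_{\rm tr}]\le R.\tag{5}$$
By Chebyshev's inequality, $T_{\rm op}<3pn/4$ has probability at most $16/(pn)$. Markov's inequality and (5) then give
$$\mathbb P_0(T_{\rm tr}\ge pn/2)+\mathbb P_1(T_{\rm tr}<pn/2)\le\frac{6R/\Delta+16}{pn}.$$
The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}$ for every event $\mathcal E$. Hence
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\ge\ln\frac{pn}{12R/\Delta+32}.$$
Along any sequence with $R=O(\ln n)$, the right side is $(1-o(1))\ln n$. Together with (4), this proves the first bound.

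*Step 6: a lead at every history.* Keep Step 1. In the base instance, use the means $1/4+\psi_0$ after feedback $\bot$. At all other histories, use $1/2+\psi_{e_k}$ at a stage $k\le N$, and $v^0(B,\cdot)$ at later stages. Alternative $(x,j)$ replaces $v^0$ by $v^j$ in the single cell $(l,x)$. The lead now holds everywhere.

A round contributes to the divergence only if it reaches stage $l$ without $\bot$ and does not play $w_B$ there. Such a round loses at least $\Delta$ in the base instance. By (S3), some alternative has
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac{60\Delta^2\,(R/\Delta)}{(X-1)J}\le\frac{120\Delta R}{XJ}.$$
Define opportunities with $i=l$. A trial is now an opportunity in which $b_j$ is played in the cell $(l,x)$. Given $\xi$, no final mean exceeds that of BF in either instance. In the alternative, an opportunity without a trial loses at least $\Delta$. So (5) holds, and Step 5 applies unchanged. ∎

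### D. Three stars

The upper bounds with $K$ and $V$ in Theorems 3 and 4 follow from Lemma 1 and Theorem 2. Each lower bound follows from Lemma 2 and one of the stars below. Applying the every-history part of Lemma 2 to the same stars proves Theorem 5(b).

**Proof of Theorem 3.** Fix $1\le u\le\min(N,2C)$, and put $r=\min(u,C)$ and $t=\binom ur$. Mark each $r$-subset of $[N]$ independently with probability $1/t$. A $u$-set contains exactly one marked set with probability $(1-1/t)^{t-1}\ge1/e$. Fix a marking for which the family $\mathcal B$ of such $u$-sets has size at least $\binom Nu/e$.

Let $W$ consist of the actions that serve exactly a marked set, with option $(1,1)$ on each of its streams. For $B\in\mathcal B$, let $w_B$ be the only member of $W\cap\mathcal A(B)$. Number the actions by a bijection $\iota:\mathcal A\to[A]$. For a small $\theta>0$, put
$$v^0(B,w_B)=\tfrac12,\qquad v^0(B,a)=\tfrac12-\Delta-\theta\iota(a)\quad(a\ne w_B).$$
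These rows agree with the ranking that lists $W$ first and the other actions by $\iota$.

Index the other tables by the pairs $j=(B^*,b)$ with
$$B^*\in\mathcal B,\qquad b\in\mathcal A(B^*)\setminus\{w_{B^*}\},\qquad S(b)\cup S(w_{B^*})=B^*.$$
Put $b_j=b$ and $\mathcal B_j=\{B^*\}$. Table $v^j$ changes only the value of $b$. It becomes $1/2+\Delta$ in row $B^*$, and $1/2-\Delta$ in every other row where $b$ is available.

All members of $\mathcal B$ have size $u$, so $B^*$ is the only row that offers both $b$ and $w_{B^*}$. Hence $v^j$ agrees with the ranking that lists $W\setminus\{w_{B^*}\}$, then $b$, then $w_{B^*}$, then the rest by $\iota$. Properties (S1) and (S2) hold. The sum in (S3) is at most $(2\Delta+\theta A)^2+J\theta^2A^2$, which is at most $6\Delta^2$ for small $\theta$.

For each $B^*$, exactly $G_u/\binom Nu$ available actions $b$ satisfy $S(b)\cup S(w_{B^*})=B^*$. They include $w_{B^*}$ only when $u\le C$, and then there are at least two of them. Thus $J\ge G_u/(2e)$. Choosing the best $u$ proves the first lower bound.

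If $N\ge4C^2$, take $u=2C$, for which $G_{2C}=m^C\binom N{2C}$. For the matching upper bound, apply Vandermonde's identity twice:
$$K\le m^C\sum_u\binom Nu\binom{2C}u=m^C\binom{N+2C}{2C}\le m^C\binom N{2C}\Big(1+\frac{2C}{N-2C}\Big)^{2C}\le e^2m^C\binom N{2C}.\qquad∎$$

**Notation for the additive stars.** Declare each stream *heavy* or *light*. The *useful* option is $(1,C)$ for a heavy stream and $(1,1)$ for a light stream. All other non-null options are *useless*. Let $o_k$ serve the heavy stream $k$ usefully. For a set $I$ of at most $C$ light streams, let $b_I$ serve exactly $I$, usefully.

The action $o_k$ occupies every core, so no other action contains its option. Its value can therefore be changed freely in any row without breaking additivity. We will define additive scores $\sigma^j(B,\cdot)$ whose best action leads by at least $1/2$, and set
$$v^j(B,a)=\tfrac12+2\Delta\big(\sigma^j(B,a)-\sigma^j(B,w_B)\big).\tag{6}$$
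This gives (S1) and the lead $\Delta$. We use the additive functions $\psi_g$, which take values in $[-1/10,0]$.

**Proof of Theorem 4.** Fix $1\le r\le\min(C,N-1)$. Let $\mathcal B$ consist of the sets $\{k\}\cup I$ with $k$ heavy and $I$ a set of $r$ light streams. If each stream is heavy independently with probability $1/(r+1)$, an $(r+1)$-set has exactly one heavy member with probability at least $1/e$. So we can arrange $|\mathcal B|\ge\binom N{r+1}/e$.

In row $B=\{k\}\cup I$, put $\sigma^0(B,o_k)=r+1/2$. For every other available action, put
$$\sigma^0(B,a)=\#\{\text{useful options in }a\}-\#\{\text{useless options in }a\}+\psi_0(a).$$
This last expression is injective in $a$ and does not depend on $B$. It lies in $[r-1/10,r]$ for $a=b_I$, and is at most $r-1$ otherwise. So $w_B=o_k$, and the rows agree with the ranking that lists the actions $o_k$ first and the rest by score.

There is one further table for each $j=\{k\}\cup I\in\mathcal B$. It lowers the score of $o_k$ to $r-2/3$ in row $j$ only. Thus $b_j=b_I$ and $\mathcal B_j=\{j\}$. Rank the actions $o_{k'}$ with $k'\ne k$ first, then $b_I$, then $o_k$, then the rest by score. Every row agrees with this ranking: only row $j$ offers both $b_I$ and $o_k$, and $b_I$ is second in every other row that offers it.

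Each row changes in only one table, by at most $7\Delta/3$, so (S3) holds. Scores in a row differ by at most $3C$, so the values (6) lie in $[1/8,7/8]$. We have an additive star with $J\ge\binom N{r+1}/e$.

Finally, $1+N\le3\binom N2$ gives $V\le4C\max_r\binom N{r+1}$. Lemma 2 with $\gamma=2C$ completes the proof. ∎

**Proof of Theorem 5(a).** Let stream $N$ be heavy and the others light, and take $\mathcal B=\{B:N\in B\}$. For an integer $\tau\ge1$, let $\mathcal I$ be the family of sets $I\subseteq[N-1]$ with $|I|\le C$ and $\sum_{k\in I}k=\tau$. By pigeonhole, we can choose $\tau\le C(N-1)$ with
$$|\mathcal I|\ge\frac1{CN}\sum_{u=1}^C\binom{N-1}u\ge\frac1{4CN}\sum_{u\le C}\binom Nu .$$

For $a\ne o_N$, let $s(a)$ be the sum of the indices of the usefully served streams, minus the number of useless options. Let $I_B$ consist of the $C$ largest light streams in $B$, or all of them if there are fewer. Then $b_{I_B}$ is the unique maximizer of the integer-valued function $s$ on $\mathcal A(B)\setminus\{o_N\}$. Call $B$ *critical* if $I_B\in\mathcal I$.

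Index the tables by $0$ and by $I\in\mathcal I$. For a small $\theta>0$ and $a\ne o_N$, put
$$\sigma^0(B,a)=s(a)+\theta\psi_0(a),\qquad\sigma^I(B,a)=s(a)+\theta\psi_{b_I}(a).$$
In every table, give $o_N$ the score $\tau-\theta\Delta/2$ in noncritical rows. In critical rows give it $\tau+1/2$, except that table $I$ uses $\tau-1/2$ when $I_B=I$.

For each table, rank all actions by their scores in noncritical rows. These scores are distinct and independent of $B$. The action $o_N$ is below every action with $s>\tau$ and above every action with $s\le\tau$, except that in table $I$ it is below $b_I$. In a critical row, $b_{I_B}$ is the only available action with $s\ge\tau$, so critical rows agree with the same ranking. For small $\theta$, every row has a lead of at least $1/2$.

Table $I$ changes the best action exactly on $\mathcal B_I=\{B:I_B=I\}$, from $o_N$ to $b_I$. This family contains $I\cup\{N\}$, and all its members contain stream $N$. No action with $s=\tau$ is best in a base row. This proves (S2).

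By (6), $|v^I(B,a)-v^0(B,a)|$ is at most $2\Delta+O(\theta)$ if $I=I_B$, and is $O(\theta)$ otherwise. So (S3) holds for small $\theta$. Scores in a row differ by at most $CN+2$, so the values (6) lie in $[1/8,7/8]$. We have an additive star of size $|\mathcal I|$, and Lemma 2 gives the bound on instances with independent drops. ∎
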